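\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\reals}{\mathbf{R}}

\title{Knowledge State Algorithms Need Logarithmic Order\\
to Certify a Ratio Below 2 for Two Servers on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge state algorithm of order $m$ certifies its own competitiveness by
means of an estimate of the work function that is supported by $m$
configurations. Bein, Larmore, and Reischuk hoped that order 2 would certify a
ratio below 2 for the 2-server problem in all metric spaces. We show that no
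finite order does so, even on the real line, where the ratio $1.901$ is
attainable by other methods. We then determine the order that is needed. For
each fixed $C$ with $1.901<C<2$, the least order that certifies $C$ on $n$
equally spaced points of the line is $\Theta(\log n)$. The upper bound comes
from a general simulation: if a finite metric space of aspect ratio $\Delta$
has a $C$-competitive randomized 2-server algorithm, then order
$O(\varepsilon^{-1}\log 2\Delta)$ certifies $(1+\varepsilon)C$, for
$0<\varepsilon\le1$. The lower bounds concern the ratio that an algorithm
certifies, which may exceed its true competitive ratio.
\end{abstract}

\section{Motivation and Background}\label{sec:background}

In this paper we determine how large a knowledge state must be to prove a
competitive ratio below 2 for two servers on the line. Knowledge states were
introduced by Bein, Larmore, and Reischuk \cite{BLR07}. In place of the work
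function, whose description grows with the input, an algorithm keeps an
\emph{estimator}, which it may simplify at random. The estimator and the
distribution of the servers are described by a bounded number of
configurations, and this bound is the \emph{order} of the algorithm. One proves
competitiveness by comparing the algorithm's cost with its own estimate of the
optimal cost. We say that the algorithm \emph{certifies} the ratio so obtained.

The method has produced optimally competitive paging algorithms with little
memory \cite{BLR07,BLNR11}, and an optimal, $\frac{19}{12}$-competitive
algorithm for two servers in cross polytope spaces \cite{BLR07,BIKLO07}.
RANDOM\_SLACK \cite{CDRS93} has order 1 and certifies the ratio 2 for two
servers in every metric space. Section 5 of \cite{BLR07} sets the goal of
proving, by this method, a ratio below 2 in all metric spaces with order 2.
It reports a computer-generated algorithm of order 2 and ratio $\frac74$ for
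cross polytope spaces as a first step.

Earlier lower bounds leave room for that goal. For order 2, a computation
reported in \cite{BLR07} shows that the method cannot go below
$(173+\sqrt{137})/112\approx1.649$. For higher orders we know of no bound beyond
$1+e^{-1/2}\approx1.607$, which applies to all randomized algorithms
\cite{CLLR97}. Under different restrictions on information, the lower bounds are
$1+\sqrt2/2$ for trackless algorithms \cite{BL00} and 2 for memoryless
algorithms \cite{RS94}. The line would seem to be a favorable case, since
Bartal, Chrobak, and Larmore \cite{BCL00} achieve $\frac{155}{78}$ there, and
Bang, Bein, and Larmore \cite{BBL15} achieve $1.901$.

We show that the goal cannot be reached with any finite order, even on the
line. On $n$ equally spaced points, every ratio certified with order $m$ is at
least
\[
2-O\left(\sqrt{\frac{m}{\log n}\,\log\Bigl(2+\frac{\log n}{m}\Bigr)}\right).
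\]
On the whole line, therefore, no finite order certifies a better ratio than
RANDOM\_SLACK does. The adversary is oblivious, and the algorithm may use all
the randomization that the model permits. The result limits the method, and
not the true competitive ratio: an algorithm can be better than its estimator
shows.

The input is simple. A request point advances at unit speed and makes random
backward excursions, at many scales, of total expected length one per step.
Every online algorithm pays almost 4 per step, because it can be ready for only
a few of the scales at a time. The main work is to show that an estimator with
small support grows by at most about 2 per step.

We also show that logarithmic order is enough. In every finite metric space,
the method comes within a factor $1+\varepsilon$ of any randomized $k$-server
algorithm while using only $O(k^3\varepsilon^{-1}\log2\Delta)$ points at a time,
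where $\Delta$ is the aspect ratio. This is an existence result, with no claim
about running time. Colussi \cite{Col12} and M\"omke \cite{Mom13} limit the
history that a server algorithm needs by discarding old requests. We round old
requests more and more coarsely as they age, an idea taken from the exponential
histograms of Datar, Gionis, Indyk, and Motwani \cite{DGIM02}.

Section \ref{sec:model} recalls the model. Section \ref{sec:lower} proves the
lower bound. Section \ref{sec:upper} gives the simulation and the resulting
$\Theta(\log n)$ bound for the line. Section \ref{sec:open} discusses the scope
of the results.

\section{The Knowledge State Model for the Server Problem}\label{sec:model}

We recall the definitions of \cite{BLR07} for $k$ servers in a metric space
$M$. A \emph{configuration} is a multiset of $k$ points of $M$, and $d(X,Y)$ is
the cost of a minimum matching between configurations $X$ and $Y$. The cost of
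going from $X$ to $Y$ while serving a request $r$ is
\[
\cost(X,r,Y)=\min_{x\in X}\,\{d(x,r)+d(X-x+r,Y)\}.
\]
For finite distributions $\pi,\pi'$ on configurations, $\cost(\pi,r,\pi')$ is the
least expected value of $\cost(X,r,Y)$ over all couplings of $\pi$ and $\pi'$.
The start configuration is fixed, and $\opt(\varrho)$ is the optimal cost of the
request sequence $\varrho$. A randomized algorithm is \emph{$C$-competitive} if
its expected cost on every $\varrho$ is at most $C\cdot\opt(\varrho)$ plus a
constant. An algorithm is \emph{lazy} if it moves only when the request is not
covered, and then moves just one server, to the request. Every online algorithm
can be made lazy with no increase in cost \cite{MMS90}. Logarithms are to base 2.

\myparagraph{Estimators.}
An \emph{estimator} is a non-negative function $\omega$ on configurations that is
Lipschitz, meaning that $\omega(Y)\le\omega(X)+d(X,Y)$. A set $\mathcal S$
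\emph{supports} $\omega$ if
$\omega(Y)=\min_{X\in\mathcal S}\{\omega(X)+d(X,Y)\}$ for all $Y$. The
\emph{update} of $\omega$ by $r$ is
$(\omega\wedge r)(Y)=\min_X\{\omega(X)+\cost(X,r,Y)\}$.

\myparagraph{Knowledge State Algorithms.}
A \emph{knowledge state} is a pair $\kappa=(\pi,\omega)$ consisting of a finite
distribution and an estimator. Initially $\pi$ is concentrated on the start
configuration. Given $\kappa$ and a request $r$, a \emph{knowledge state
algorithm} specifies a real \emph{adjustment} $a$ and finitely many
\emph{subsequents} $\kappa_i=(\pi_i,\omega_i)$, with probabilities $\lambda_i$,
such that
\begin{equation}\label{eq:update}
\omega\wedge r\ \ge\ a+\sum_i\lambda_i\omega_i .
\end{equation}
It pays $\cost(\pi,r,\sum_i\lambda_i\pi_i)$ and enters $\kappa_i$ with probability
$\lambda_i$. It is a \emph{forgiveness} algorithm if there is always just one
subsequent. It has \emph{order} $m$ if, in each of its knowledge states, some set
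of at most $m$ configurations supports both $\pi$ and $\omega$.

\myparagraph{Certified Ratios.}
The \emph{total estimator} $W$ is the current estimator plus the sum of all
adjustments so far. An algorithm $\calA$ \emph{certifies} the ratio $C\ge0$ if
there is a constant $K$ such that, after every request sequence $\varrho$ and for
every configuration $X$,
\begin{equation}\label{eq:certify}
E\bigl(\cost_\calA(\varrho)\bigr)\ \le\ C\cdot E\bigl(W(X)\bigr)+K.
\end{equation}
In \cite{BLR07} this property is called being \emph{$C$-competitive as a
knowledge state algorithm}, and it is shown to imply $C$-competitiveness. It is
usually established by a \emph{$C$-ks-potential}, a non-negative function $\Phi$
on the algorithm's knowledge states such that, in every step,
\[
\cost\Bigl(\pi,r,\sum_i\lambda_i\pi_i\Bigr)+\sum_i\lambda_i\Phi(\kappa_i)-\Phi(\kappa)\ \le\ Ca .
\]
Summing over the steps gives (\ref{eq:certify}), since estimators are
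non-negative. Thus a lower bound on certified ratios also rules out potentials.

The first lemma below is Lemma 1 of \cite{BLR07}, applied to knowledge state
algorithms. The second is a conditional form of Lemma 5 of that paper.

\begin{lemma}[\cite{BLR07}]\label{lem:behavioral}
For every knowledge state algorithm there is an ordinary randomized online
algorithm with the same expected cost on every request sequence.
\end{lemma}

\begin{lemma}\label{lem:path}
Fix a history of a knowledge state algorithm, ending with total estimator $W$.
Fix further requests $r^1,\dots,r^u$ and configurations $X^0,\dots,X^u$, and let
$W'$ be the total estimator after those requests. Then, conditionally on the
history,
\[
E\bigl(W'(X^u)\bigr)\le W(X^0)+\sum_{i=1}^u\cost(X^{i-1},r^i,X^i).
\]
\end{lemma}

\begin{proof}
For $u=1$, inequality (\ref{eq:update}) gives
$E(W'(X^1))\le(W\wedge r^1)(X^1)\le W(X^0)+\cost(X^0,r^1,X^1)$.
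The general case follows by induction.
\end{proof}

For comparison with the lower bound, we verify the known guarantee of
RANDOM\_SLACK \cite{CDRS93,BLR07} in this language.

\begin{lemma}\label{lem:slack}
In every metric space there is a 2-server knowledge state algorithm of order 1
with a $2$-ks-potential.
\end{lemma}

\begin{proof}
For $X=\{x,y\}$, use the knowledge state $(X,d(X,\cdot))$, with potential
$d(x,y)$. Given $r$, write $d(x,y)=\alpha+\beta$, $d(x,r)=\alpha+\gamma$, and
$d(y,r)=\beta+\gamma$, where $\alpha,\beta,\gamma\ge0$. Take the adjustment
$\gamma$. If $x=y$, move one server to $r$; the cost and the increase in
potential are both $\gamma$. Otherwise go to $\{r,y\}$ with probability
$\beta/(\alpha+\beta)$, and to $\{r,x\}$ with the remaining probability. The cost
plus the expected increase in potential is then
\[
\Bigl(\gamma+\frac{2\alpha\beta}{\alpha+\beta}\Bigr)
+\Bigl(\gamma+\frac{\alpha^2+\beta^2}{\alpha+\beta}\Bigr)-(\alpha+\beta)=2\gamma .
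\]
In both cases (\ref{eq:update}) is an equality at $\{r,x\}$ and $\{r,y\}$. These
configurations support its left side, and its right side is Lipschitz, so it
holds everywhere.
\end{proof}

\section{A Lower Bound for Two Servers on the Line}\label{sec:lower}

Fix positive integers $m$, $N$, and $q$, and let
\[
\delta=2^{-q},\qquad T=2^{N+q},\qquad \eta=2\delta+\frac{6mq}{N}.
\]
Until Theorem \ref{thm:lower} we assume that $\eta<\frac14$, and that $M$ is a
subset of $\reals$ containing all integers in $[-T,2T]$.

\myparagraph{The Request Sequence.}
Let $\ell$ be a random variable that equals $2^j$ with probability $2^{-j}/N$,
for $j=1,\dots,N$, and equals 0 otherwise. Each of the $N$ scales contributes
$1/N$ to its mean, so $E(\ell)=1$. A \emph{rightward phase} has two parts.
\begin{enumerate}
\item The \emph{sweep} consists of rounds $t=0,\dots,T-1$. In round $t$ we
request $t-\ell_t$ and then $t+1$, where $\ell_t$ is a fresh independent copy of
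$\ell$.
\item The \emph{closing block} consists of the two requests $T+1,\,T$, repeated
$3T$ times.
\end{enumerate}
A \emph{leftward phase} is the image of a rightward phase under $x\mapsto T-x$.
The random sequence $\varrho_J$ consists of $J$ independent phases, alternately
rightward and leftward. Its distribution does not depend on the algorithm. By
symmetry, it will be enough to analyze rightward phases.

\subsection{The Cost of an Online Algorithm}

\begin{lemma}\label{lem:online}
Every randomized online algorithm has expected cost at least
$4T(1-\eta)J-O(1)$ on $\varrho_J$, where the last term does not depend on $J$.
\end{lemma}

\begin{proof}
At the price of an additive constant, assume that the algorithm starts at
$\{-1,0\}$ and is lazy. Its servers then stay on integers in $[-T,2T]$.

Suppose that it does not end a rightward phase at $\{T,T+1\}$. By laziness it was
never in that configuration during the closing block, so it paid at least 1 for
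each of the $6T$ requests of the block. It covers $T$ at both ends of the block.
For the purpose of counting cost, replace its moves in the block by a direct
move to $\{T,T+1\}$, followed by a direct move to the configuration in which it
ends the block. These moves cost at most $6T$. Make the same replacement, where
needed, in every phase. The cost does not increase, and the sweeps are unchanged.

The resulting schedule contains $J$ disjoint pieces, each including one sweep,
that lead from $\{-1,0\}$ to $\{T,T+1\}$ or back. Consider a rightward piece. Let
$F$ and $B$ be the total distances that its servers move forward (to the right)
and backward. Then $F-B\ge2T$.

At the start of round $t$ the configuration is $\{t-g,t\}$ for some integer $g$,
possibly negative, which is independent of $\ell_t$. Suppose $\ell_t=2^j$. If the
server at $t$ serves $t-2^j$, it moves backward by $2^j$. If the other server does
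so, it moves backward by at least $(1-\delta)2^j$ when $g\le\delta2^j$, and
forward by at least $(1/\delta-1)2^j$ when $g\ge2^j/\delta$. Thus the request
contributes at least $(1-\delta)2^j$ to $B+\delta F$, unless $g>0$ and
$\delta g<2^j<g/\delta$. That exception covers at most $2q$ values of $j$. Hence
\[
E(B+\delta F)\ge(1-\delta)(1-2q/N)\,T.
\]
Since $(1+\delta)(F+B)=2(B+\delta F)+(1-\delta)(F-B)$, we obtain
\[
E(F+B)\ \ge\ 4T\,\frac{1-\delta}{1+\delta}\Bigl(1-\frac qN\Bigr)
\ \ge\ 4T\Bigl(1-2\delta-\frac qN\Bigr)\ \ge\ 4T(1-\eta).\qedhere
\]
\end{proof}

\subsection{The Growth of an Estimator of Order $m$}

Fix a knowledge state algorithm of order $m$ and one rightward sweep of
$\varrho_J$. For $0\le t\le T$, let $W_t$ be the total estimator after $t$ rounds
of the sweep. Write $E_t$ for expectation conditional on all requests and all
choices of the algorithm up to that moment.

On the line, the order-preserving matching is a minimum matching. Thus, for
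$x\in M$ with $x\le t$, the value $W_t(\{x,t\})$ equals
\begin{equation}\label{eq:cones}
f_t(x)=\min_{\{z_1,z_2\}}\bigl\{W_t(\{z_1,z_2\})+|t-z_2|+|x-z_1|\bigr\},
\end{equation}
where the minimum is over the support of the estimator, and $z_1\le z_2$. We use
(\ref{eq:cones}) to define $f_t$ on all of $\reals$. This function is piecewise
linear, with slopes $\pm1$. Each local minimum is at one of the points $z_1$, and
local minima and maxima alternate. Hence the slope changes at most $2m$ times.

For $R\ge0$ let
\[
h_t(R)=\tfrac12\bigl(f_t(t-R)-f_t(t)+R\bigr).
\]
This is the length of the part of $[t-R,t]$ on which $f_t$ is falling. In
particular, it is nondecreasing in $R$. For $R>0$ let
\[
\sigma_t(R)=h_t(R)/R,\qquad \varphi_t(R)=1-\sigma_t(R)
\]
be the fractions of that interval on which $f_t$ falls and rises. Finally, let
\[
Z_t=\tfrac12f_t(t)-t,\qquad \mu_t=E_t(Z_{t+1})-Z_t,\qquad D=E(Z_T-Z_0).
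\]
The expected increase of $W_t(\{t,t\})$ over the sweep is $2T+2D$. We must show
that $D$ is at most a small fraction of $T$.

The next lemma gives two opposing bounds on the growth of $Z_t$. By
(\ref{eq:short}), growth in one round requires the estimator to be falling at
many scales. By (\ref{eq:long}), growth over $R$ rounds requires it to be partly
rising at scale $R$ afterwards. We will show that an estimator with small
support can seldom meet both requirements.

\begin{lemma}\label{lem:drift}
For $0\le t<T$,
\begin{equation}\label{eq:short}
\mu_t\ \le\ \frac1N\sum_{j=1}^N\sigma_t(2^j)\ \le\ 1 .
\end{equation}
For integers $1\le R\le T-t$ and $0\le S\le T$,
\begin{equation}\label{eq:persist}
E_t\bigl(h_{t+R}(S+R)\bigr)\ \le\ h_t(S)+\sum_{\tau=t}^{t+R-1}E_t(1-\mu_\tau),
\end{equation}
and
\begin{equation}\label{eq:long}
E_t(Z_{t+R})-Z_t\ \le\ R\cdot E_t\bigl(\varphi_{t+R}(R)\bigr).
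\end{equation}
\end{lemma}

\begin{proof}
We condition on $\ell_t$ and apply Lemma \ref{lem:path} to two ways of serving
round $t$.

First, start at $\{t-\ell_t,t\}$, serve $t-\ell_t$ for free, and move both
servers to $t+1$. This costs $\ell_t+2$. Averaging over $\ell_t$,
\[
E_t\bigl(f_{t+1}(t+1)\bigr)\le E_t\bigl(f_t(t-\ell_t)+\ell_t+2\bigr)
=f_t(t)+2+2E_t\bigl(h_t(\ell_t)\bigr).
\]
Since $E_t(h_t(\ell_t))=\frac1N\sum_j\sigma_t(2^j)$, this is (\ref{eq:short}).

Second, let $x$ be an integer in $[-T,t]$. Start at $\{x,t\}$, and serve both
requests with the server at $t$. This costs $2\ell_t+1$, whose mean is 3. Hence
$E_t(f_{t+1}(x))\le f_t(x)+3$. The definitions give
\[
f_t(x)=2h_t(t-x)+2Z_t+t+x,
\]
so the last inequality says that
$E_t\bigl(h_{t+1}(t+1-x)\bigr)\le h_t(t-x)+1-\mu_t$.
Apply this in $R$ consecutive rounds, with the same point $x=t-S$, to obtain
(\ref{eq:persist}). For $S=0$, the right side of (\ref{eq:persist}) is
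$R-E_t(Z_{t+R})+Z_t$, which gives (\ref{eq:long}).
\end{proof}

The order enters only through the following lemma. It says that at most scales
$\sigma_t$ is close to 0 or to 1, and is nearly the same at nearby scales.

\begin{lemma}\label{lem:scales}
For $0\le t\le T$, and in every outcome,
\[
\sum_{j\ge1}\sigma_t(2^j)\varphi_t(2^j)\le2m,\qquad
\sum_{j\ge1}\bigl|\sigma_t(2^j)-\sigma_t(2^{j+q})\bigr|\le2mq .
\]
\end{lemma}

\begin{proof}
For $u>0$ let $\chi(u)$ be the right derivative of $h_t$ at $u$. The function
$\chi$ takes the values 0 and 1, it has at most $2m$ jumps, and
$\sigma_t(R)=\int_0^1\chi(Ru)\,du$.

Let $U$ and $V$ be independent and uniform on $(0,1)$. Then
$2\sigma_t(R)\varphi_t(R)$ is the probability that $\chi(RU)\ne\chi(RV)$. That
event requires a jump between $RU$ and $RV$. Consequently
\[
\sigma_t(R)\varphi_t(R)\le\sum_{c<R}\frac cR\Bigl(1-\frac cR\Bigr),
\]
where $c$ ranges over the jumps. Fix $c$, and let $y$ be the largest of the
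numbers $c/2^j$, $j\ge1$, that is less than 1. Over all $R=2^j$, this jump
contributes $\sum_{i\ge0}(y2^{-i}-y^24^{-i})=2y-\frac43y^2\le\frac34$. This proves
the first inequality.

For each $u$ we have $\sum_j|\chi(2^ju)-\chi(2^{j+1}u)|\le2m$. Integrating over
$u$ gives $\sum_j|\sigma_t(2^j)-\sigma_t(2^{j+1})|\le2m$. The second inequality
follows from the triangle inequality.
\end{proof}

We now show that an estimator that is falling at scale $R$ is seldom rising at
that scale $R$ rounds later. The reason is that scale $R$ usually agrees with the
larger scale $2^qR$, at which (\ref{eq:persist}) allows little change in so short
a time.

\begin{lemma}\label{lem:switch}
If $D\ge0$, then
\[
\frac1N\sum_{j=1}^N\ \sum_{t=0}^{T-2^j}
E\bigl(\sigma_t(2^j)\,\varphi_{t+2^j}(2^j)\bigr)\ \le\ \eta T .
\]
\end{lemma}

\begin{proof}
Fix $j$, and let $R=2^j$ and $S=2^{j+q}$. Then $R=\delta S$ and $S\le T$. Sums over
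$t$ without stated limits run from 0 to $T-R$.

By (\ref{eq:persist}) and the monotonicity of $h_{t+R}$,
\[
E_t\bigl(\sigma_{t+R}(S)\bigr)\le\sigma_t(S)+\frac1S\sum_{\tau=t}^{t+R-1}E_t(1-\mu_\tau).
\]
Multiply by $\varphi_t(S)$, which lies in $[0,1]$ and is known at time $t$. Then
take expectations and sum over $t$. Each $1-\mu_\tau$ is non-negative by
(\ref{eq:short}), and occurs at most $R$ times. Moreover
$\sum_{\tau=0}^{T-1}E(1-\mu_\tau)=T-D\le T$. Therefore
\[
\sum_tE\bigl(\varphi_t(S)\sigma_{t+R}(S)\bigr)
\le\sum_tE\bigl(\sigma_t(S)\varphi_t(S)\bigr)+\delta T .
\]
To reverse the direction of the change, use the identity
\[
\sigma_t(S)\varphi_{t+R}(S)-\varphi_t(S)\sigma_{t+R}(S)=\sigma_t(S)-\sigma_{t+R}(S).
\]
Summed over $t$, its right side telescopes to at most $R\le\delta T$. Hence
\[
\sum_tE\bigl(\sigma_t(S)\varphi_{t+R}(S)\bigr)
\le\sum_tE\bigl(\sigma_t(S)\varphi_t(S)\bigr)+2\delta T .
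\]
Let $e_{t,j}=|\sigma_t(R)-\sigma_t(S)|$. All factors lie in $[0,1]$, so
\[
\sigma_t(R)\varphi_{t+R}(R)\le\sigma_t(S)\varphi_{t+R}(S)+e_{t,j}+e_{t+R,j}.
\]
It follows that
\[
\sum_tE\bigl(\sigma_t(R)\varphi_{t+R}(R)\bigr)\le2\delta T
+\sum_{t=0}^{T-1}E\bigl(\sigma_t(S)\varphi_t(S)+e_{t,j}\bigr)
+\sum_{t=1}^{T}E(e_{t,j}).
\]
Average over $j=1,\dots,N$. By Lemma \ref{lem:scales}, the result is at most
$2\delta T+(2m+4mq)T/N\le\eta T$.
\end{proof}

\begin{lemma}\label{lem:growth}
$D\le(2\sqrt\eta+\delta)\,T$.
\end{lemma}

\begin{proof}
We may assume that $D\ge0$. For $t\le T-2^N$ and $1\le j\le N$, let
$p_{t,j}=E_t(\varphi_{t+2^j}(2^j))$. We divide the sweep into consecutive
segments, starting at time 0. A segment that starts at time $t<T$ has a length
$R$ chosen as follows.

\smallskip\noindent
Case 1: $t\le T-2^N$, and $p_{t,j}\le\sqrt\eta$ for some $j$. Take $R=2^j$ for the
least such $j$. By (\ref{eq:long}), $E_t(Z_{t+R})-Z_t\le\sqrt\eta\,R$.

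\smallskip\noindent
Case 2: $t\le T-2^N$, and $p_{t,j}>\sqrt\eta$ for all $j$. Take $R=1$. By
(\ref{eq:short}),
\[
E_t(Z_{t+1})-Z_t\le\frac1{\sqrt\eta\,N}\sum_{j=1}^N\sigma_t(2^j)\,p_{t,j}.
\]

\noindent
Case 3: $t>T-2^N$. Take $R=1$. By (\ref{eq:short}), $E_t(Z_{t+1})-Z_t\le1$.

\smallskip
The history up to time $t$ determines whether a segment starts at $t$, and if so
its case and its length. Thus $D$ is the expected sum, over the segments, of the
quantities $E_t(Z_{t+R})-Z_t$. The segments of Case 1 have total length at most
$T$, and contribute at most $\sqrt\eta\,T$. The bound in Case 2 is non-negative,
so we may sum it over all $t\le T-2^N$. Since
$E(\sigma_t(2^j)p_{t,j})=E(\sigma_t(2^j)\varphi_{t+2^j}(2^j))$,
Lemma \ref{lem:switch} bounds that contribution by $\sqrt\eta\,T$. Case 3
contributes at most $2^N=\delta T$.
\end{proof}

\subsection{The Best Certified Ratio}

\begin{theorem}\label{thm:lower}
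Let $m,N,q$ be positive integers, and let $M\subseteq\reals$ contain
$3\cdot2^{N+q}+1$ equally spaced points. If a knowledge state algorithm of order
$m$ for two servers in $M$ certifies the ratio $C$, then
\[
C\ \ge\ 2-4\sqrt{2^{1-q}+6mq/N}.
\]
\end{theorem}

\begin{proof}
The claim is that $C\ge2-4\sqrt\eta$, which is trivial if $\eta\ge\frac14$.
Otherwise, scale and translate $M$ so that it contains the integers in $[-T,2T]$,
and present $\varrho_J$.

The closing block of a rightward phase can be served from $\{T,T\}$ back to
$\{T,T\}$ at cost 2. By Lemmas \ref{lem:path} and \ref{lem:growth}, the expected
value of $W(\{T,T\})$ after the phase exceeds that of $W(\{0,0\})$ before the
phase by at most
\[
2T+2D+2\ \le\ 2T(1+2\sqrt\eta+2\delta)\ \le\ 2T(1+\sqrt\eta)^2 .
\]
The symmetric statement holds for leftward phases. Let $X$ be $\{T,T\}$ if $J$ is
odd, and $\{0,0\}$ if $J$ is even. After $\varrho_J$ we have
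$E(W(X))\le2T(1+\sqrt\eta)^2J+O(1)$. Average (\ref{eq:certify}) over $\varrho_J$,
and apply Lemmas \ref{lem:behavioral} and \ref{lem:online}:
\[
4T(1-\eta)J\ \le\ C\cdot2T(1+\sqrt\eta)^2J+O(1).
\]
Letting $J\to\infty$ gives $C\ge2(1-\sqrt\eta)/(1+\sqrt\eta)\ge2-4\sqrt\eta$.
\end{proof}

\begin{corollary}\label{cor:line}
For every $m\ge1$, the least ratio certified by a 2-server knowledge state
algorithm of order $m$ on the real line, or on the integers, is exactly 2. In
particular, no such algorithm has a $C$-ks-potential with $0\le C<2$.
\end{corollary}

\begin{proof}
In Theorem \ref{thm:lower}, let $N\to\infty$ and then $q\to\infty$. By
Lemma \ref{lem:slack}, the ratio 2 is attained.
\end{proof}

\begin{corollary}\label{cor:finite}
If a 2-server knowledge state algorithm of order $m$ on $n\ge2$ equally spaced
points of the line certifies $C$, then
$C\ge2-O\bigl(\sqrt{x\log(2+1/x)}\bigr)$, where $x=m/\log n$ and the implied
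constant is absolute.
\end{corollary}

\begin{proof}
We may assume that $x$ is below a small absolute constant, since otherwise the
claim is trivial. Take $N=\lfloor\frac12\log n\rfloor-1$ and
$q=\lceil\log(2+N/m)\rceil$. Then $1\le q\le N$, so
$3\cdot2^{N+q}+1\le4^{N+1}\le n$. Also $2^{1-q}+6mq/N=O(x\log(2+1/x))$. Apply
Theorem \ref{thm:lower}.
\end{proof}

\section{Knowledge State Algorithms with Logarithmically Many Points}\label{sec:upper}

In this section $k\ge2$ is arbitrary, and $M$ is a finite metric space, scaled so
that its least nonzero distance is 1. Its diameter $\Delta$ is then its
\emph{aspect ratio}. Fix $0<\varepsilon\le1$ and a lazy $C$-competitive randomized
$k$-server algorithm $\calB$ for $M$, where $C\ge1$. Let
\[
C'=(1+\varepsilon)C,\qquad\theta=\frac{\varepsilon}{24k^2},\qquad
b=1+k\Bigl(\frac2\theta+2\Bigr)(1+\log\Delta).
\]
For $r\in P\subseteq M$, let $\mathcal S(r,P)$ be the set of configurations that
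contain $r$ and use only points of $P$. Let $\calK$ be the set of knowledge states
$(\pi,\omega)$ such that $\min\omega=0$ and some $\mathcal S(r,P)$ with $|P|\le b$
supports both $\pi$ and $\omega$. Such a support has at most $b^{k-1}$ members.
The set $\calK$ is compact, being a finite union of closed and bounded subsets of
a Euclidean space.

We first construct a rule that stays in $\calK$ but may consult the whole request
history. We then remove its dependence on the history.

\subsection{Rounding Old Requests}

We use the work function algorithm as a clock. It is deterministic and
$(2k-1)$-competitive in every metric space \cite{KP95}. Let $L_t$ be its cost on
the first $t$ requests $r^1,\dots,r^t$. Write $r^{1-k},\dots,r^0$ for the initial
positions of the servers. We call the indices $i\ge1-k$ \emph{labels}, and let
$i^+=\max\{i,0\}$.

\begin{lemma}\label{lem:proxy}
One can assign, deterministically and online, a point $p_t(i)\in M$ to each label
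$i$ at each time $t\ge i^+$, so that:
\begin{enumerate}
\item $p_{i^+}(i)=r^i$;
\item $\sum_{\tau=i^++1}^{t}d(p_{\tau-1}(i),p_\tau(i))\le2\theta(L_t-L_{i^+})$;
\item for each $t$, there are at most $b$ distinct points $p_t(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Attach label $i$ to a server of the clock algorithm that is at $r^i$ at time
$i^+$. Let $A_t$ be the distance which that server has traveled by time $t$, and
let $v_i=A_{i^+}$. For an integer $e\ge0$, let $x_e$ be the position of the server
at the first time at which it has traveled at least $2^e\lfloor v_i/2^e\rfloor$.
Nonzero moves have length at least 1, so $x_0=r^i$. The points
$x_0,x_1,\dots,x_e$ lie in backward order along a stretch of the server's route
of length less than $2^e$.

Fix a point $o\in M$, the same for all labels. With $y=\theta(A_t-v_i)$, define
\[
p_t(i)=\begin{cases}
x_0&\text{if }y<1,\\
x_{\lfloor\log y\rfloor}&\text{if }1\le y<\Delta,\\
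o&\text{if }y\ge\Delta.
\end{cases}
\]
Property 1 is immediate. In the three cases, the total distance that the assigned
point has moved is zero, at most $y$, and at most $2\Delta\le2y$, respectively.
Since $y\le\theta(L_t-L_{i^+})$, property 2 follows.

For property 3, fix a server and an integer $0\le e\le\log\Delta$. A label of this
server that uses index $e$ at time $t$ has $A_t-2^{e+1}/\theta<v_i\le A_t$. Its
point is determined by $\lfloor v_i/2^e\rfloor$, which therefore takes at most
$2/\theta+2$ values. Sum over the servers and over $e$, and add one for $o$.
\end{proof}

\begin{lemma}\label{lem:rule}
There is a deterministic online rule that assigns to $r^1\dots r^t$ a state
$(\pi_t,\omega_t)\in\calK$ and, for $t\ge1$, a real number $a_t$, with the following
properties. The distribution $\pi_0$ is concentrated on the start configuration,
$\omega_{t-1}\wedge r^t\ge a_t+\omega_t$, and
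\begin{equation}\label{eq:budget}
\sum_{\tau=1}^t\cost(\pi_{\tau-1},r^\tau,\pi_\tau)\ \le\ C'\sum_{\tau=1}^ta_\tau+K'
\end{equation}
for a constant $K'\ge0$ that does not depend on the requests or on $t$.
\end{lemma}

\begin{proof}
A \emph{schedule} is a sequence of label sets $I^0=\{1-k,\dots,0\}$ and
$I^\tau=I^{\tau-1}-i_\tau+\tau$, where $i_\tau\in I^{\tau-1}$. It represents the
service in which $r^\tau$ is served from $r^{i_\tau}$, and its cost is
$\sum_\tau d(r^{i_\tau},r^\tau)$. Write $p_\tau(I)$ for the multiset of the points
$p_\tau(i)$, $i\in I$. For a schedule of length $t$, define
\[
c_\tau=d\bigl(p_{\tau-1}(i_\tau),r^\tau\bigr),\qquad
u_\tau=\sum_{i\in I^{\tau-1}-i_\tau}d\bigl(p_{\tau-1}(i),p_\tau(i)\bigr).
\]
Each of the $k$ servers holds its successive labels during disjoint intervals of
time. Hence Lemma \ref{lem:proxy} gives $\sum_\tau u_\tau\le2k\theta L_t$. Also,
$c_\tau$ differs from $d(r^{i_\tau},r^\tau)$ by at most the contribution of the label
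$i_\tau$ to $u_1+\dots+u_{\tau-1}$. The labels $i_\tau$ are distinct. Thus both
$\sum_\tau(c_\tau+u_\tau)$ and $\sum_\tau(c_\tau-u_\tau)$ are within $4k\theta L_t$ of
the cost of the schedule. By the choice of $\theta$,
\begin{equation}\label{eq:error}
4k\theta L_t\le\tfrac\varepsilon3\,\opt+O(1),
\end{equation}
where $\opt=\opt(r^1\dots r^t)$ and $O(1)$ does not depend on the requests.

Define
\[
V_t(X)=\min\Bigl\{\sum_{\tau=1}^t(c_\tau-u_\tau)+d\bigl(p_t(I^t),X\bigr)\Bigr\},
\]
where the minimum is over all schedules of length $t$. We claim that
$V_t\le V_{t-1}\wedge r^t$. By the triangle inequality and the definition of
$\cost$, the value $(V_{t-1}\wedge r^t)(X)$ is the minimum, over the same
schedules, of
\[
\sum_{\tau=1}^{t-1}(c_\tau-u_\tau)+c_t+d\bigl(p_{t-1}(I^{t-1}-i_t)+r^t,\,X\bigr).
\]
The configuration $p_{t-1}(I^{t-1}-i_t)+r^t$ is within distance $u_t$ of $p_t(I^t)$.
So the last term is at least $d(p_t(I^t),X)-u_t$, which proves the claim.

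Let $\omega_t=V_t-\min V_t$ and $a_t=\min V_t-\min V_{t-1}$. Then
$\omega_{t-1}\wedge r^t\ge a_t+\omega_t$. Every schedule costs at least $\opt$, so
(\ref{eq:error}) gives
\[
\sum_{\tau=1}^ta_\tau=\min V_t\ge(1-\tfrac\varepsilon3)\,\opt-O(1).
\]

The algorithm $\calB$ generates a random schedule online. Let $\pi_t$ be the
distribution of $p_t(I^t)$ for that schedule. For $t\ge1$, every configuration
$p_t(I^t)$ contains $r^t$ and uses only the points of Lemma \ref{lem:proxy}. Thus
$(\pi_t,\omega_t)\in\calK$, and this is clear for $t=0$ as well. The schedule of
$\calB$ couples $\pi_{\tau-1}$ with $\pi_\tau$, so
$\cost(\pi_{\tau-1},r^\tau,\pi_\tau)\le E(c_\tau+u_\tau)$. By (\ref{eq:error}), the left
side of (\ref{eq:budget}) is at most $(C+\frac\varepsilon3)\opt+O(1)$. Finally,
$C+\frac\varepsilon3\le C'(1-\frac\varepsilon3)$, because $C\ge1$ and
$\varepsilon\le1$.
\end{proof}

\subsection{Removing the History}

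The next argument is the usual passage from a strategy in an online game to a
potential; compare \cite{CL92}.

\begin{lemma}\label{lem:stationary}
There is a forgiveness algorithm whose knowledge states lie in $\calK$ and which
has a $C'$-ks-potential.
\end{lemma}

\begin{proof}
To each request sequence associate the pair $(\kappa,s)$, where $\kappa$ is the
state given by Lemma \ref{lem:rule}, and $s\ge0$ is the right side of
(\ref{eq:budget}) minus the left side. Let $\Gamma$ be the closure of the set of
these pairs in $\calK\times[0,\infty)$.

We claim that for every $((\pi,\omega),s)\in\Gamma$ and every request $r$, there are
$((\pi',\omega'),s')\in\Gamma$ and a real number $a$ with
\begin{equation}\label{eq:step}
\omega\wedge r\ge a+\omega',\qquad s'=s+C'a-\cost(\pi,r,\pi').
\end{equation}
For the pair of a request sequence, append $r$ to the sequence. For a limit of
such pairs, consider their successors. Since $\min\omega=0$, we have
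$a\le\min(\omega\wedge r)\le\Delta$, and since $s'\ge0$, we have $a\ge-s/C'$. The
successors and their adjustments are therefore bounded, and a subsequence
converges. The update operator and the transportation cost are continuous on a
finite space, so (\ref{eq:step}) holds in the limit.

For each state $\kappa$ that occurs in $\Gamma$, let
$\Phi(\kappa)=\min\{s:(\kappa,s)\in\Gamma\}$. The algorithm starts in
$(\pi_0,\omega_0)$. In state $\kappa$, on request $r$, it uses a fixed choice of the
subsequent $\kappa'$ and the adjustment $a$ that (\ref{eq:step}) supplies for the
pair $(\kappa,\Phi(\kappa))$. Since $\Phi(\kappa')\le s'$, we have
$\cost(\pi,r,\pi')+\Phi(\kappa')-\Phi(\kappa)\le C'a$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $C\ge1$, and $0<\varepsilon\le1$. Suppose that a finite metric space of
aspect ratio $\Delta$ has a $C$-competitive randomized $k$-server algorithm. Then
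it has a forgiveness algorithm with a $(1+\varepsilon)C$-ks-potential, in which each
knowledge state is supported by configurations on at most
$b=O(k^3\varepsilon^{-1}\log2\Delta)$ points. Its order is at most $b^{k-1}$. For two
servers the order is $O(\varepsilon^{-1}\log2\Delta)$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:stationary} with the definition of $\calK$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $C$ with $1.901<C<2$. The least order of a knowledge state algorithm that
certifies $C$ for two servers on $n$ equally spaced points of the line is
$\Theta(\log n)$, with constants depending on $C$. The same holds if the algorithm
must be a forgiveness algorithm with a $C$-ks-potential.
\end{corollary}

\begin{proof}
Since $x\log(2+1/x)\to0$ as $x\to0$, Corollary \ref{cor:finite} shows that the
order is $\Omega(\log n)$. By \cite{BBL15}, there is a randomized 2-server
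algorithm for the line that is $1.901$-competitive against an oblivious
adversary. Its lazy version stays on the $n$ points. Apply
Theorem \ref{thm:upper} to it, with $\Delta=n-1$ and $\varepsilon=C/1.901-1$.
\end{proof}

\section{Scope of the Results and Open Problems}\label{sec:open}

The lower bound uses less than the definition of order provides. It never refers
to the support of the distribution, and it allows the subsequents to depend on
the entire history. Since the bounds of Lemma \ref{lem:scales} are linear in the
size of the support, it is also enough that the \emph{expected} size of the
estimator's support be at most $m$ after every request sequence. Thus neither
extra memory nor the rare use of a large support avoids the bound.

The proof does use the fact that the supporting configurations lie on the line,
as the model of \cite{BLR07} requires when $M\subseteq\reals$. This is what
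restricts the slopes in (\ref{eq:cones}) to $\pm1$. We prove nothing about
estimators built from a bounded number of pieces with intermediate slopes, or
from virtual points in a larger metric space. Such estimators seem the natural
way to extend the method.

Two quantitative questions remain. For two servers, we do not know the right
dependence on $\varepsilon$ in Theorem \ref{thm:upper}. For $k\ge3$, we do not know
the best ratio that can be certified on the line with an order depending only
on $k$.

\end{document}
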